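# Tight Bounds on the Inner Work of a Basis-Preconditioned Interior-Point LP Algorithm under Gaussian Errors in the Matrix-Vector Products

Claude

*Autonomous unpublished manuscript*

**Abstract**

Monteiro and O'Neal showed that, with the maximum weight basis preconditioner, each step of a long-step interior-point algorithm needs $\mathcal O(\varphi_A L)$ conjugate gradient (CG) iterations. Here $\varphi_A$ is a condition number of the $m\times n$ constraint matrix and $L=\log(n\varphi_A)$. In exact arithmetic, a known trace argument lowers the exponent of $\varphi_A$ to $2/3$. We determine how much of this gain survives random errors.

We consider all solvers that start from the right-hand side, form exact linear combinations, multiply by the preconditioned matrix with independent Gaussian errors of relative scale $2^{-\beta}$, and inspect their vectors only through $\beta$-bit measurements, such as rounded inner products. For $\beta$ between a constant multiple of $L$ and $\varphi_A^{2/3}$, the worst-case total number of products and measurements is $\Theta(\varphi_A L/\sqrt\beta)$, and CG attains it. The lower bound holds at every outer iteration on a family of problems with $n$ polynomial in $\varphi_A$. In the same model with $\beta=\Theta(\log n)$ large enough, the first outer iteration on a planar network flow problem with $n=2m$ requires $\Omega(\sqrt{mn})$ products and measurements.

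**Keywords:** Linear programming, interior-point methods, lower bounds, preconditioning, conjugate gradient method, finite precision, network flow problems.

**AMS subject classification:** 65F10, 65G50, 90C05, 90C35, 90C51.

## 1 Introduction

Let $A\in\mathbb R^{m\times n}$ have full row rank, with $n\ge2$. We study the linear programming (LP) problem and its dual,

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\}.$$

The interior-point (IP) algorithm of Monteiro and O'Neal [6] computes each search direction by applying an iterative solver to a system $Wz=q$. This system is the normal equation, preconditioned by a maximum weight basis [11, 7]. Their bound on the number of CG iterations per system is $\mathcal O(\varphi_AL)$, where

$$\varphi_A:=\max\{\|B^{-1}A\|_F: B\text{ is a basis of }A\},\qquad L:=\log(n\varphi_A).$$

For network flow problems it becomes $\mathcal O(\sqrt{mn}\log n)$.

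This bound appears to leave much room for improvement. The number $\varphi_A^2$ bounds the trace of $W$, and not only its condition number. The argument of Spielman and Woo [14], based on [1], therefore gives $\mathcal O(\varphi_A^{2/3}L)$ iterations in exact arithmetic. That argument removes each large eigenvalue once and for all, and rounding errors are known to bring such eigenvalues back. One may still hope that reorthogonalization, deflation or some other recurrence preserves the gain.

We show that this hope fails in a model with Gaussian errors in the products, once inner products are counted as well. The solver may have unlimited memory and may know $W$ and $q$ when it chooses its coefficients. For word length $\beta$ at least a constant multiple of $L$, the results are as follows.

1. For $\beta\le\varphi_A^{2/3}$, there are LPs on which every solver needs $\Omega(\varphi_AL/\sqrt\beta)$ products and measurements at every outer iteration. CG needs no more, up to a constant, on any LP. Thus for $\beta=\Theta(L)$ the bound of [6] can be improved by a factor of order $\sqrt L$ and no further.
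2. A solver that makes $\ell$ measurements per product can need $\Omega(\varphi_AL/\sqrt{\ell\beta})$ products. This is tight in the model when $\ell\beta\le(\varphi_A/L)^{2/3}$.
3. On a planar network with $n=2m$ and for $\beta\le\sqrt m$, the first system requires $\Theta(m\log n/\beta)$ products and measurements. Exact CG solves it in $\mathcal O(\sqrt{m\log n})$ iterations.

The closest earlier work concerns CG and the Lanczos method in finite precision. Greenbaum [5] bounded their error by polynomials that are small on tiny intervals around the eigenvalues; see also [9, 10] and the recent papers [3, 13]. Our upper bound for CG rests on this theory. Musco, Musco and Sidford [8] constructed spectra on which such polynomials need degree of order at least the fifth root of the condition number. They pointed out that this does not bound the algorithms themselves, which might do better than any one stable polynomial. Our lower bounds use different spectra and apply to algorithms, including those that reorthogonalize.

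Lower bounds for exact matrix-vector queries, such as [4], cannot give our results, because they also apply to exact CG. Our argument instead combines a standard Gaussian change of measure with a count of the solver's possible decisions. The count is in the spirit of the data-rate theorems of control theory [15].

Section 2 describes the algorithm and the model, and states the results. Section 3 contains the proofs, and Section 4 discusses the scope of the results.

### 1.1 Terminology and Notation

The symbol $\|\cdot\|$ stands for the Euclidean or the operator norm, $e$ for the vector of ones, and $\circ$ for the componentwise product. We write $X=\mathrm{Diag}(x)$ and $S=\mathrm{Diag}(s)$. Logarithms are natural. The set of real polynomials $P$ of degree at most $K$ with $P(0)=1$ is $\mathcal P_K$, and $\mathcal T_j$ is the Chebyshev polynomial of degree $j$. The parameters $\gamma\in(0,1)$ and $0<\underline\sigma<\overline\sigma<4/5$ are fixed, and constants may depend on them.

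## 2 Main Results

Section 2.1 recalls the IP algorithm, and Section 2.2 defines the solvers. Section 2.3 gives lower bounds for a single linear system. Sections 2.4 and 2.5 apply them to general LPs and to network flows.

### 2.1 Preliminaries

At an iterate $(x,s,y)$, let $\mu=x^Ts/n$, $r_p=Ax-b$, $r_d=A^Ty+s-c$ and $D=\mathrm{Diag}(d)=(S^{-1}X)^{1/2}$. The neighborhood $\mathcal N(\gamma)$ consists of the points with

$$x,s>0,\qquad x\circ s\ge(1-\gamma)\mu e,\qquad \|(r_p,r_d)\|\le(\mu/\mu_0)\|(r_p^0,r_d^0)\|.$$

**An outer iteration of Algorithm IIP-IS [6]**

1. Choose $\sigma\in[\underline\sigma,\overline\sigma]$. Scan the columns of $A$ by decreasing $d_j$, keeping each column that is independent of those already kept. This gives a basis $B=A_{\mathcal B}$. Set $T=D_{\mathcal B}^{-1}B^{-1}$.
2. Set $W=TAD^2A^TT^T$ and $\hat q=T(b-\sigma\mu AS^{-1}e-AD^2r_d)$. Find $\hat z$ with $\|\hat q-W\hat z\|\le\gamma\sigma\sqrt\mu/(4\sqrt n)$.
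3. Let $v_{\mathcal B}=(X_{\mathcal B}S_{\mathcal B})^{1/2}(W\hat z-\hat q)$, and let $v$ vanish off $\mathcal B$. From $\hat z$, recover the solution of
$$A\Delta x=-r_p,\qquad A^T\Delta y+\Delta s=-r_d,\qquad x\circ\Delta s+s\circ\Delta x=-x\circ s+\sigma\mu e-v.\tag{1}$$
4. Find the largest interval $[0,\tilde\alpha]\subseteq[0,1]$ of step lengths that stay in $\mathcal N(\gamma)$. Take the step in it that minimizes $\mu$.

We call a starting point in $\mathcal N(\gamma)$ *admissible* if it meets the hypotheses of [6]. These are $s^0\ge|c-A^Ty^0|$ and $(x^0,s^0)\ge(\bar x,\bar s)$ for some optimal $(\bar x,\bar s,\bar y)$.

It is convenient to rescale Step 2 by setting $q:=4\sqrt n\,\hat q/(\gamma\sigma\sqrt\mu)$. A system $Wz=q$ that arises from an admissible start is an *inner system*. A vector $z$ is *acceptable* if $\|q-Wz\|\le1$. Every inner system satisfies

$$W\succeq I,\qquad \operatorname{tr}W\le\varphi_A^2,\qquad \|q\|=\mathcal O(n^{3/2}\varphi_A).\tag{2}$$

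The last bound is Lemma 2.3 of [6]. The first holds because $TAD$ contains an identity matrix. For the second, as in [7], each rejected column is a combination of basic columns of no smaller weight. Hence $|TAD|\le|B^{-1}A|$ entrywise, and $\operatorname{tr}W=\|TAD\|_F^2\le\varphi_A^2$.

### 2.2 Iterative Solvers with Inexact Products

Fix an integer $\beta\ge5$. A *$\beta$-bit solver* maintains a list of vectors that initially contains only $q$. It performs finitely many of the following operations and then returns a listed vector.

- **Combination.** Append any real linear combination of listed vectors, or a fresh $N(0,I)$ vector. This operation is exact and free.
- **Product.** For a listed vector $p$, append $Wp+2^{-\beta}\nu g$. Here $g$ is a fresh $N(0,I)$ vector, and $\nu$ is the smallest power $2^j\ge\|p\|$ with integer $|j|\le2^\beta$. If there is no such power, the run fails by overflow.
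- **Measurement.** Read $\beta$ bits, given by any measurable function of the listed vectors.

The choice of each operation, including its coefficients, may depend in any way on $W$, $q$, the earlier measurements and a private random seed. We write $k$ for the number of products and $t$ for the number of measurements. The outer algorithm is assumed to use exact arithmetic.

The typical measurement is an inner product rounded to $\beta$ bits, half of which hold the significand. The model thus covers steepest descent, Chebyshev iteration, CG and MINRES, with their block, restarted, deflated and reorthogonalized variants. In particular, CG takes the following form, where $\mathrm{fl}$ denotes such a measurement.

**Algorithm CG.** Set $z_0=0$, $r_0=p_0=q$, $\rho_0=\mathrm{fl}(q^Tq)$ and $j=0$. While $\rho_j>1/4$, let $w_j$ be the result of a product with $p_j$, set

$$\alpha_j=\rho_j/\mathrm{fl}(p_j^Tw_j),\qquad z_{j+1}=z_j+\alpha_jp_j,\qquad r_{j+1}=r_j-\alpha_jw_j,$$
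$$\rho_{j+1}=\mathrm{fl}(r_{j+1}^Tr_{j+1}),\qquad \tau_j=\rho_{j+1}/\rho_j,\qquad p_{j+1}=r_{j+1}+\tau_jp_j,$$

and increase $j$. On exit, return $z_j$.

### 2.3 Lower Bounds for the Iterative Solver

The first result holds for any positive definite system scaled so that $W\succeq I$. It says that a solver must pay, in bits, for every eigenvalue near which its residual polynomial is large.

**Theorem 2.1** *Let $W\succeq I$ have an orthonormal basis of eigenvectors $u_i$ with eigenvalues $\lambda_i$. Put*

$$q_i=u_i^Tq,\qquad |P|_i=\max\{|P(\lambda)|:|\lambda-\lambda_i|\le2^{-2\beta},\ \lambda\in\mathbb R\}.$$

*Assume $\max\{k+1,\|q\|\}\le2^\beta$. The probability that a $\beta$-bit solver returns an acceptable vector after at most $k$ products and $t$ measurements is at most*

$$\exp(\beta(k+t))\ \sup_{P\in\mathcal P_{k+1}}\ \prod_{i=1}^m\min\left\{1,\frac{11}{|q_i|\,|P|_i}\right\}^{1/2}.\tag{3}$$

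We next describe spectra for which (3) is small. Given an integer $N$ and numbers $\omega\in[1/N,1]$ and $\kappa\in(0,8]$, define

$$\lambda(\psi):=\frac{\kappa}{\omega^2+\sin^2\psi},\qquad \mathcal C_i:=\left[\frac{(i-1)\pi}{2N},\frac{i\pi}{2N}\right],\quad i=1,\dots,N.\tag{4}$$

**Proposition 2.2** *Suppose that $W\succeq I$ has $N$ orthonormal eigenvectors $u_1,\dots,u_N$ with eigenvalues $\lambda_i\in\lambda(\mathcal C_i)$, and that $\prod_{i\le N}|u_i^Tq|\ge N^{N/3}$. Let $\ell\ge1$, and assume*

$$\omega N\le\ell\beta\le N,\qquad 2^\beta\ge\max\{8N,\|q\|\}.$$

*If $N$ exceeds an absolute constant, then every $\beta$-bit solver has probability at most $\exp(-N)$ of returning an acceptable vector with $\ell k+t\le N\log N/(50\beta)$.*

### 2.4 Inner Complexity of the IP Algorithm

The main lower bound shows that such systems can occur throughout a run.

**Theorem 2.3** *There are constants $c_1,C_1>0$ with the following property. Let $N$ be a sufficiently large integer, and let $\ell\ge1$, $\beta\ge C_1\log N$ and $\ell\beta\le N$. Then there is an LP with*

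$$m=2N,\qquad n=N^5,\qquad \varphi_A=\Theta\big(N/\sqrt{\ell\beta}\big),$$

*and an admissible start, such that the following hold for all choices of $\sigma$ and of acceptable inner solutions.*

*(a) For $\epsilon\le1/2$, Algorithm IIP-IS takes $\Theta(\log\epsilon^{-1})$ outer iterations to reach $\mu\le\epsilon\mu_0$.*

*(b) On each inner system of the run, every $\beta$-bit solver has probability at most $\exp(-N)$ of returning an acceptable vector with*

$$\ell k+t\le c_1\,\varphi_AL\sqrt{\ell/\beta}.$$

For the upper bounds, we measure the part of the spectrum of $W$ above a threshold $\bar\lambda\ge1$ by

$$H(\bar\lambda):=\sum_{\lambda_i>\bar\lambda}\log\frac{8\lambda_i}{\bar\lambda}\le\frac{3\varphi_A^2}{\bar\lambda}.\tag{5}$$

The inequality follows from (2) and $\log(8\xi)\le3\xi$.

**Theorem 2.4** *There is a constant $C_0$ such that, for every inner system and every $\beta\ge C_0L$, each of the following holds with probability at least $1-1/n$.*

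*(a) If $H(\bar\lambda)\le\beta/25$, then Algorithm CG returns an acceptable vector in $\mathcal O(\sqrt{\bar\lambda}\,L+H(\bar\lambda))$ iterations. In particular, it does so in $\mathcal O(\varphi_AL/\sqrt\beta+\beta)$ iterations.*

*(b) Given $\ell\ge1$, a suitable $\beta$-bit solver returns an acceptable vector with*

$$\ell k+t=\mathcal O\big(\varphi_AL\sqrt{\ell/\beta}+\ell^2\beta L^2\big).$$

Part (a) matches Theorem 2.3 with $\ell=1$ when $\beta\le\varphi_A^{2/3}$. Part (b) matches it when $\ell\beta\le(\varphi_A/L)^{2/3}$. The solver in (b) uses the eigenvectors of $W$ in its measurements. It is not a practical method, and serves to show that the lower bound is the best possible in the model.

### 2.5 Application to Network Flows

Consider the planar digraph on the nodes $0,\dots,m$ with arcs $(i-1,i)$ and $(i,0)$ for $i=1,\dots,m$. Let $A$ be its incidence matrix without the row of node $0$, so that $n=2m$.

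**Theorem 2.5** *Fix the value of $\sigma$ used in the first outer iteration. For all large $m$, there are costs, demands and an admissible start on this network such that the first inner system has the following properties whenever $C_2\log m\le\beta\le\sqrt m$. Here $c_2,C_2>0$ are constants.*

*(a) Every $\beta$-bit solver has probability at most $\exp(-\lfloor m/20\rfloor)$ of returning an acceptable vector with $k+t\le c_2\,m\log n/\beta$.*

*(b) Algorithm CG needs $\mathcal O(m\log n/\beta)$ iterations, with probability at least $1-1/n$.*

*(c) In exact arithmetic, CG needs $\mathcal O(\sqrt{m\log n})$ iterations.*

Suppose each product and each measurement is charged $m$ flops. Then (a) shows that, on this network, the bound of $\mathcal O(m^{1/2}n^{3/2}\log n)$ flops per outer iteration in [6] is within a factor $\mathcal O(\beta)$ of optimal among $\beta$-bit solvers.

## 3 Technical Results

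Section 3.1 proves the results of Section 2.3. Sections 3.2, 3.3 and 3.4 prove Theorems 2.3, 2.4 and 2.5, respectively.

### 3.1 Results for the Iterative Solver

**Proof of Theorem 2.1:** Condition on the solver's seed. The *transcript* of a run is its sequence of measurement results and scales $\nu$. It determines every operation and coefficient of the run.

The transcripts form a tree in which a product has at most $2^{\beta+2}$ outcomes and a measurement has at most $2^\beta$. By Kraft's inequality, at most $2^{(\beta+2)k+\beta t}\le\exp(\beta(k+t))$ complete transcripts respect the budget.

Fix one of them, with scales $\nu_j$. Execute its operations nonadaptively with these scales, using the same Gaussian vectors as the solver. If the solver has this transcript and succeeds, then the nonadaptive execution satisfies $\|p_j\|\le\nu_j$ for all $j$, and $\|q-Wz\|\le1$. We bound the probability of the latter event.

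In the basis $(u_i)$, the execution splits into $m$ independent scalar processes. The $i$th has the form

$$w_j=\lambda p_j+2^{-\beta}\nu_jg_j\qquad\text{with }\lambda=\lambda_i.\tag{6}$$

Here $p_j$ is a fixed linear function of $q_i$, of $w_1,\dots,w_{j-1}$, and of the vector $g'$ of Gaussian variables supplied by free operations. The output $z$ is a fixed linear function of $(q_i,w,g')$.

Consider (6) for an arbitrary real $\lambda$. Let $\mathbb P_\lambda$ be the law of $(g',w)$ and $f_\lambda$ its density. Under $\mathbb P_\lambda$, the variable $q_i-\lambda z$ is Gaussian, possibly degenerate, with mean $q_iP(\lambda)$. The polynomial $P\in\mathcal P_{k+1}$ depends on the transcript but not on $i$.

Success requires, for every $i$, that $(g',w)$ lie in the set

$$\mathcal E_i:=\{|p_j|\le\nu_j\text{ for all }j,\ \ |q_i-\lambda_iz|\le1\}.$$

Let $|\lambda-\lambda_i|\le2^{-2\beta}$. Completing the square in each Gaussian factor gives

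$$\frac{f_{\lambda_i}^2}{f_\lambda}=f_{2\lambda_i-\lambda}\cdot\exp\Big(\sum_j\frac{(\lambda-\lambda_i)^2p_j^2}{2^{-2\beta}\nu_j^2}\Big).$$

On $\mathcal E_i$ the sum is at most $k2^{-2\beta}\le1$. The Cauchy–Schwarz inequality then yields

$$\mathbb P_{\lambda_i}(\mathcal E_i)^2\le\mathbb P_\lambda(\mathcal E_i)\int_{\mathcal E_i}\frac{f_{\lambda_i}^2}{f_\lambda}\le\exp(1)\,\mathbb P_\lambda(\mathcal E_i).\tag{7}$$

On $\mathcal E_i$ we also have $|z|\le|q_i|+1\le2^{2\beta}$, and hence $|q_i-\lambda z|\le2$.

A Gaussian variable with mean $\xi$ lies in $[-2,2]$ with probability at most $4/|\xi|$. This is trivial for $|\xi|\le4$ and for variance zero. Otherwise it follows because a Gaussian density is at most $1/(4\varrho)$ at distance $\varrho$ from its mean.

Choosing $\lambda$ in (7) to maximize $|P(\lambda)|$, we obtain $\mathbb P_{\lambda_i}(\mathcal E_i)^2\le11/(|q_i||P|_i)$. Multiplying over $i$ and summing over the transcripts gives (3). ∎

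**Lemma 3.1** *Let $\lambda_i\in\lambda(\mathcal C_i)$ for $i\le N$, let $K\ge1$, and assume $\max\{8N,K\}\le2^\beta$. Then every $P\in\mathcal P_K$ satisfies*

$$\sum_{i=1}^N\log|P|_i\ge-N-K(2\omega N+8\beta).$$

**Proof:** Let $\eta=2^{-2\beta}/K$. Bernstein's growth inequality states that a polynomial of degree at most $K$, bounded by $1$ on $[-1,1]$, is bounded by $(\xi+\sqrt{1+\xi^2})^K\le\exp(K\xi)$ inside the ellipse with foci $\pm1$ and minor semiaxis $\xi$. After rescaling, it gives $\log|P|\le1+\log|P|_i$ on the complex circle of radius $\eta$ about $\lambda_i$. Averaging over this circle, we get

$$1+\log|P|_i\ge\sum_\zeta F_\zeta(\lambda_i),\qquad F_\zeta(\lambda):=\log\frac{\max\{|\lambda-\zeta|,\eta\}}{|\zeta|},$$

where $\zeta$ runs over the complex roots of $P$. It suffices to prove that $\sum_iF_\zeta(\lambda_i)\ge-2\omega N-8\beta$ for each $\zeta\neq0$.

The function $\lambda(\psi)$ is monotone on $[0,\pi/2]$, with values in $[0,8N^2]$. On that range $F_\zeta$ has at most two monotone pieces, and its oscillation is at most $\log(1+8N^2/\eta)\le4\beta$. Thus $F_\zeta(\lambda(\psi))$ has total variation at most $8\beta$. Comparing $F_\zeta(\lambda_i)$ with the average over $\mathcal C_i$ gives

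$$\sum_iF_\zeta(\lambda_i)\ge N\big\langle\log|1-\lambda(\psi)/\zeta|\big\rangle-8\beta,$$

where $\langle\cdot\rangle$ is the average over $\psi\in[0,\pi/2]$. This average equals

$$\big\langle\log|\sin^2\psi+\omega^2-\kappa/\zeta|\big\rangle-\big\langle\log(\sin^2\psi+\omega^2)\big\rangle.$$

For complex $\xi$, the number $4|\sin^2\psi+\xi|$ is the modulus of the monic polynomial $\varsigma^2-(2+4\xi)\varsigma+1$ at $\varsigma=\exp(2\mathrm i\psi)$. By Jensen's formula, the first term is therefore at least $-\log4$, and the second equals $-\log4+2\log(\omega+\sqrt{1+\omega^2})$. Their difference is at least $-2\omega$. ∎

**Proof of Proposition 2.2:** Let $M=N\log N/(50\beta)\le N$. Apply Theorem 2.1 with $k=\lfloor M/\ell\rfloor$ and $t=\lfloor M\rfloor$. In (3), use the second term of the minimum for $i\le N$ and the first term for the other indices. By Lemma 3.1 and $\omega N\le\ell\beta\le N$, the logarithm of (3) is at most

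$$2\beta M+\tfrac12\Big(N\log11-\tfrac13N\log N+N+10\ell\beta(k+1)\Big)\le7\beta M+7N-\tfrac16N\log N.$$

Since $7/50<1/6$, this is at most $-N$ for large $N$. ∎

### 3.2 The Lower Bound for Algorithm IIP-IS

In (4), take $\kappa=8$ and $\omega=\ell\beta/N$. Let $\lambda_i^*\ge4$ be the value of $\lambda(\psi)$ at the midpoint of $\mathcal C_i$. Choose $a_i\in\mathbb R^2$ with

$$e^Ta_i=1,\qquad 1+\|a_i\|^2=\lambda_i^*.$$

Since $\|a_i\|^2\ge3$, both entries of $a_i$ exceed $1/2$ in absolute value.

Let $A$ consist of the $N$ diagonal blocks $[\,I_2\ \ 2a_i\,]$, followed by zero columns up to a total of $n=N^5$ columns. Let $\mathcal I$ index the block columns and $\mathcal J$ the zero columns. The remaining data are:

- on each block, $c=0$, $x^0=(2,2,1)$ and $s^0=(\frac12,\frac12,1)$;
- on $\mathcal J$, $c=x^0=s^0=e$;
- $y^0=-e/2$ and $b=Ax^0$.

The start is feasible and $x^0\circ s^0=e$. It is admissible, because $\bar x=(x^0_{\mathcal I},0)$, $\bar s=c$, $\bar y=0$ is optimal.

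The kernel of block $i$ is spanned by $h=(-2a_i,1)$. A basis that omits the block's $j$th column receives the contribution $1+\|h\|^2/h_j^2$ to $\|B^{-1}A\|_F^2$. This is largest for $j=3$. Hence

$$\varphi_A^2=\sum_i(4\lambda_i^*-2)=\Theta\Big(\sum_{i=1}^N\frac1{\omega^2+(i/N)^2}\Big)=\Theta\Big(\frac N\omega\Big)=\Theta\Big(\frac{N^2}{\ell\beta}\Big).\tag{8}$$

**Lemma 3.2** *Let $\theta=2/(\underline\sigma\sqrt n)$, and let $N$ be large. Every iterate is feasible and satisfies*

$$\|x\circ s-\mu e\|\le\theta\mu,\qquad |x_j/x_j^0-1|\le3\theta\quad(j\in\mathcal I).$$

*Every step has length one and multiplies $\mu$ by $\sigma(1+\mathcal O(\theta))$.*

**Proof:** Feasibility is preserved by (1). Assume inductively that $\|x\circ s-\mu e\|\le\theta\mu$. The inner tolerance gives $\|v\|\le\sigma\mu/(2\sqrt n)=\sigma\theta\mu\underline\sigma/4$. Write

$$\Delta x=\Delta x'-(1-\sigma)(0,x_{\mathcal J}),\qquad \Delta s=\Delta s'-(1-\sigma)(s_{\mathcal I},0).$$

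Since $(s_{\mathcal I},0)=-A^Ty$, we have $A\Delta x'=0$ and $\Delta s'\in\operatorname{range}A^T$. By (1),

$$x\circ\Delta s'+s\circ\Delta x'=\sigma(\mu e-x\circ s)-v.$$

Multiply this equation by $(XS)^{-1/2}$. The two terms on the left become orthogonal, and so

$$\max\{\|X^{-1}\Delta x'\|,\|S^{-1}\Delta s'\|\}\le\frac{\sigma\theta(1+\underline\sigma/4)}{1-\theta}.\tag{9}$$

For every step length $\alpha\in[0,1]$, the variables therefore stay positive, and each product $x_js_j$ becomes $(1-\alpha(1-\sigma))\mu(1+\mathcal O(\theta))$. Hence $\tilde\alpha=1$. Since $\Delta x^T\Delta s=0$, the value of $\mu$ is affine in $\alpha$, with slope $-(1-\sigma)\mu-e^Tv/n<0$. The full step is thus taken.

As $\Delta s'_{\mathcal J}=0$, the new point satisfies

$$x^+\circ s^+-\sigma\mu e=-v-(1-\sigma)(s_{\mathcal I},0)\circ\Delta x'+\Delta x'\circ\Delta s'.$$

By (9), this vector has norm at most

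$$\sigma\theta\mu\big[\underline\sigma/4+(1-\sigma)(1+\underline\sigma/4)+\mathcal O(\theta)\big]\le\sigma\theta\mu\big[1-\underline\sigma/2+\mathcal O(\theta)\big].$$

It follows that $\mu^+=\sigma\mu(1+\mathcal O(\theta))$. Since $\mu^+e$ is the multiple of $e$ closest to $x^+\circ s^+$, we get $\|x^+\circ s^+-\mu^+e\|\le\theta\mu^+$ for large $N$. This completes the induction.

It remains to locate $x$. On one block, write $x_j=\xi_jx_j^0$ and $x_js_j=\mu(1+\varepsilon_j)$, where $|\varepsilon_j|\le\theta$. On this block, $x-x^0$ lies in the kernel and $s-\mu s^0$ lies in the row space. Their orthogonality reads

$$\sum_{j=1}^3\frac{(\xi_j-1)(\xi_j-1-\varepsilon_j)}{\xi_j}=0.$$

Each term is at least $-\theta^2/2$, so each is at most $\theta^2$. A term with $|\xi_j-1|\ge3\theta$ would be at least $6\theta^2/(1+3\theta)>\theta^2$, which is impossible. ∎

**Proof of Theorem 2.3:** The estimate of $\varphi_A$ is (8), and part (a) follows from Lemma 3.2.

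For (b), the lemma gives $d_j=x_j^0(1+\mathcal O(\theta))/\sqrt\mu$ on $\mathcal I$. The maximum weight basis therefore consists of the first two columns of each block. The $i$th block of $TAD$ is $[\,I_2\ \ \tilde a_i\,]$, where $\tilde a_i$ agrees with $a_i$ entrywise up to factors $1+\mathcal O(\theta)$. Thus $u_i=\tilde a_i/\|\tilde a_i\|$, padded with zeros, is an eigenvector of $W$ with eigenvalue $\lambda_i^*(1+\mathcal O(\theta))$.

Between the midpoint and either end of $\mathcal C_i$, the value of $\sin^2\psi$ changes by at least $\sin^2(\pi/(4N))\ge1/(4N^2)$. Since $\theta=\mathcal O(N^{-5/2})$, this eigenvalue lies in $\lambda(\mathcal C_i)$.

By feasibility, $\hat q=TAD(XS)^{-1/2}(x\circ s-\sigma\mu e)$. Using $e^Ta_i=1$ and $1-\sigma>1/5$, we obtain

$$u_i^T\hat q=(1-\sigma)\sqrt\mu\,\big(\|a_i\|+\|a_i\|^{-1}\big)(1+\mathcal O(\theta))\ge\sqrt\mu/4.$$

Hence $u_i^Tq\ge\sqrt n$. By (2), we have $2^\beta\ge\max\{8N,\|q\|\}$ if $C_1$ is large. Proposition 2.2 now applies, and $N\log N/\beta=\Theta(\varphi_AL\sqrt{\ell/\beta})$ by (8). ∎

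### 3.3 The Upper Bounds

Let $\Lambda=(n\varphi_A)^C$, where the constant $C$ is large enough that $\Lambda$ bounds $m$, $\|W\|$ and $\|q\|$. We write $\mathcal O^*(\delta)$ for a quantity of norm at most $\Lambda^{\mathcal O(1)}\delta$.

The solvers below use $\Lambda^{\mathcal O(1)}$ products. By Markov's inequality, if $C_0$ is large, all their Gaussian error vectors have norm at most $2^{\beta/2}$ with probability at least $1-1/(2n)$. We assume this event throughout.

The first lemma is a form of Greenbaum's theorem [5]. We prove it so that it applies to our recurrences as written, and claim no novelty for it. The triangular matrices in the proof are Paige's [10], and a comparison with a direct sum of copies of the matrix is also used by Chen [3].

**Lemma 3.3** *Let $1\le K\le\Lambda$. Suppose some $P\in\mathcal P_K$ satisfies $|P|\le\Lambda^{-5}$ at all real points within $2^{-\beta/4}$ of the spectrum of $W$. Then Algorithm CG returns an acceptable vector within $K$ iterations.*

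**Proof:** Let $\delta=2^{-\beta/3}$. While the numbers stay in the exponent range, measurements have relative error at most $\delta$, and $\|w_j-Wp_j\|\le\delta\|p_j\|$. The estimates below show inductively that they do stay in range. The only exception is an underflow of $\rho_j$, which triggers the stopping test.

*Size of the iterates.* The recurrences give

$$\frac{p_j^Tr_{j+1}}{\rho_j}=\frac{p_j^Tr_j}{\rho_j}-1+\mathcal O(\delta),\qquad \frac{p_{j+1}^Tr_{j+1}}{\rho_{j+1}}=1+\frac{p_j^Tr_{j+1}}{\rho_j}+\mathcal O(\delta).$$

Consequently,

$$p_j^Tr_j=(1+\mathcal O^*(\delta))\rho_j,\qquad p_j^Tr_{j+1}=\mathcal O^*(\delta)\rho_j.\tag{10}$$

Also $\alpha_jp_j^TWp_j=(1+\mathcal O(\delta))\rho_j$. These relations and $W\succeq I$ imply

$$0<\alpha_j\le2,\qquad \alpha_j\|p_j\|\le2\|r_j\|,\qquad \|W^{-1/2}(r_j-\alpha_jWp_j)\|\le\|W^{-1/2}r_j\|.$$

Thus $\|W^{-1/2}r_j\|$ grows by a factor of at most $1+2\delta\sqrt\Lambda$ per step, and $r_j=\mathcal O^*(1)$. Since $p_j=\rho_j\sum_{l\le j}r_l/\rho_l$, the quantities $p_j$, $\tau_j$ and $1/\alpha_j$ are $\mathcal O^*(1)$ as well.

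Moreover, $q-Wz_j-r_j=\mathcal O^*(\delta)$, so a vector returned within $K$ iterations is acceptable. Suppose, for a contradiction, that $\rho_j>1/4$ for all $j\le K$.

*Local orthogonality.* From (10) and the recurrences,

$$r_{j+1}^Tr_j=\tau_{j-1}\alpha_j\,p_j^TWp_{j-1}+\mathcal O^*(\delta),\qquad p_j^TWp_{j-1}=r_j^Tr_{j-1}/\alpha_{j-1}+\mathcal O^*(\delta).$$

Hence $r_{j+1}^Tr_j/(\alpha_j\rho_j)$ changes by $\mathcal O^*(\delta)$ per step. It starts at $\mathcal O^*(\delta)$, so $r_{j+1}^Tr_j=\mathcal O^*(\delta)$ for $j<K$.

*The Lanczos relation.* Let $Q$ have columns $(-1)^jr_j/\sqrt{\rho_j}$ for $j=0,\dots,K$. Let $J$ be the symmetric tridiagonal matrix with

$$J_{jj}=1/\alpha_j+\tau_{j-1}/\alpha_{j-1},\qquad J_{j,j+1}=\sqrt{\tau_j}/\alpha_j\qquad(j<K),$$

where the second term of $J_{00}$ is omitted and $J_{KK}=0$. Let $\Pi$ project onto the coordinates $0,\dots,K-1$. Since $r_j=p_j-\tau_{j-1}p_{j-1}$,

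$$WQ\Pi=QJ\Pi+\mathcal O^*(\delta).\tag{11}$$

Write $Q^TQ=I+U+U^T+\mathcal O^*(\delta)$, where $U$ holds the entries $(i,j)$ of $Q^TQ$ with $j\ge i+2$. The matrix $JU-UJ$ is strictly upper triangular. The symmetry of $Q^TWQ$ and (11) therefore give

$$(JU-UJ)\Pi=\mathcal O^*(\delta).\tag{12}$$

*A nearby exact process.* The symmetric part of $I+U$ is at least $I/3$, so $G=(I+U)^{-1}$ has norm at most $3$. The strictly upper triangular matrix $F=I-G=UG$ satisfies

$$I-F^TF=G^T(I+U+U^T)G=(QG)^TQG+\mathcal O^*(\delta).$$

Hence $\|F^l\|\le2$ for $l\le K$. Stack the matrices $QGF^l$, $l=0,\dots,K$, to form $V$. Telescoping and $F^{K+1}=0$ give $V^TV=I+\mathcal O^*(\delta)$.

Upper triangular matrices preserve the range of $\Pi$. So (12) and the identity $JG-GJ=-G(JU-UJ)G$ imply $JGF^l\Pi=GF^lJ\Pi+\mathcal O^*(\delta)$. With $\hat W=\mathrm{Diag}(W,\dots,W)$, relation (11) now gives

$$R:=VJ\Pi-\hat WV\Pi=\mathcal O^*(\delta).$$

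This remains true when $V$ is replaced by $V(V^TV)^{-1/2}$, so we may assume $V^TV=I$. Put $Y=V\Pi$. Then $Y^TR$ is symmetric, and so is

$$E=RY^T+YR^T-Y(Y^TR)Y^T=\mathcal O^*(\delta).$$

Since $EY=R$, we have $(\hat W+E)V\Pi=VJ\Pi$. Let $e_0$ be the first coordinate vector. As $J$ is tridiagonal, it follows that $P(\hat W+E)Ve_0=VP(J)e_0$. For large $C_0$ we have $\|E\|\le2^{-\beta/4}$, and hence $\|P(J)e_0\|\le\Lambda^{-5}$.

Finally, the vector $f$ with entries $f_j=(-1)^j/\sqrt{\rho_j}$ satisfies $f^TJ\Pi=0$. Thus

$$\frac1{2\Lambda}\le f_0=f^TP(J)e_0\le2\sqrt{K+1}\,\Lambda^{-5},$$

which is a contradiction. ∎

The next lemma uses the familiar device of repeated roots at the outlying eigenvalues; compare [5, 9].

**Lemma 3.4** *Let $\eta\in(0,1/2]$ and $H=H(\bar\lambda)\le\frac14\log(1/\eta)$. Put $k_0=\lceil\sqrt{\bar\lambda}\log(2\Lambda^5)\rceil$ and $K=2k_0+\lceil H\rceil$. Then some $P\in\mathcal P_K$ satisfies $|P|\le\Lambda^{-5}$ at all real points within $\eta$ of the spectrum of $W$.*

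**Proof:** Let $P_0\in\mathcal P_{k_0}$ be the scaled Chebyshev polynomial of the interval $[1/2,2\bar\lambda]$. It satisfies $|P_0|\le\Lambda^{-5}$ on this interval, and $|P_0(\lambda)|\le\Lambda^{-5}(3\lambda/\bar\lambda)^{k_0}$ to the right of it. Define

$$P(\lambda)=P_0(\lambda)\prod_{\lambda_i>\bar\lambda}\Big(1-\frac\lambda{\lambda_i}\Big)^{k_i},\qquad k_i=\Big\lceil\frac{K\log(8\lambda_i/\bar\lambda)}{\log(1/\eta)}\Big\rceil.$$

At most $H/2$ eigenvalues exceed $\bar\lambda$, so the degree is at most $k_0+K/4+H/2\le K$.

On $[1/2,2\bar\lambda]$, each linear factor has modulus at most one. Within $\eta$ of an eigenvalue $\lambda_i>\bar\lambda$, its own factor has modulus at most $\eta$, and every other factor at most $8\lambda_i/\bar\lambda$. There $|P|\le\Lambda^{-5}(8\lambda_i/\bar\lambda)^K\eta^{k_i}\le\Lambda^{-5}$. ∎

**Proof of Theorem 2.4(a):** Since $H(\varphi_A^2)=0$, we may assume $\bar\lambda\le\varphi_A^2$. Apply Lemma 3.4 with $\eta=2^{-\beta/4}$. By (5), its degree $K$ is at most $\Lambda$ when the constant $C$ is large. Lemma 3.3 then gives the first claim. The second follows by taking $\bar\lambda=1+75\varphi_A^2/\beta$ in (5). ∎

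**Proof of Theorem 2.4(b):** Take $\bar\lambda=1+3\varphi_A^2/(\ell\beta)$, so that $H=H(\bar\lambda)\le\ell\beta$. Let $\varepsilon=\Lambda^{-C'}$ for a large constant $C'$. Choose $C_0$ so large that products of vectors of size $\mathcal O^*(1)$ have errors $\mathcal O^*(\varepsilon)$.

Let $Z$ hold the $h\le H$ eigenvectors with $\lambda_i>\bar\lambda$, and let $\Sigma$ be the diagonal matrix of these eigenvalues. Call an index $i$ *high* if $\lambda_i>2\bar\lambda$.

*First stage: subspace iteration.* Draw an $m\times h$ Gaussian matrix $\hat Y$. Each row of $Z^T\hat Y$ is at distance $|N(0,1)|$ from the span of the others. So $\hat Y$ and $(Z^T\hat Y)^{-1}$ are $\mathcal O^*(1)$ with probability at least $1-1/(2n)$.

By measuring $\mathcal O(L)$ bits of each entry of this inverse, form $Y=\hat Y(Z^T\hat Y)^{-1}+\mathcal O(\varepsilon)$. Then replace $\hat Y$ by the computed product $WY$ and repeat.

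In each later round $Z^T\hat Y=\Sigma+\mathcal O^*(\varepsilon)$. Hence $Y_\perp=(I-ZZ^T)Y$ is replaced by $WY_\perp\Sigma^{-1}+\mathcal O^*(\varepsilon)$. Up to this error, no column of $Y_\perp$ grows, and the high columns shrink by a factor of two. After $\mathcal O(L)$ rounds, the list contains $y_i=u_i+\mathcal O^*(\varepsilon)$ for every high $i$. This stage uses $\mathcal O(\ell\beta L)$ products and $\mathcal O(\ell^2\beta L^2)$ measurements.

*Second stage: Chebyshev iteration.* Let $\tilde W=((2\bar\lambda+1)I-2W)/(2\bar\lambda-1)$. Run the recurrence

$$p_0=q,\qquad p_1=\tilde Wp_0,\qquad p_{j+1}=2\tilde Wp_j-p_{j-1}.$$

Immediately after forming each $p_j$, measure the integer nearest to $u_i^Tp_j$ for every high $i$, and subtract that multiple of $y_i$.

The corrected high components are at most $1$ in modulus. The next integers are then $\mathcal O(\lambda_i/\bar\lambda)$, and together they take $\mathcal O(H)$ bits. Each step thus costs one product and $\mathcal O(\ell)$ measurements, while correcting $p_0$ costs $\mathcal O(\ell L)$ measurements.

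On the span of the other eigenvectors, $\|\tilde W\|\le1$, so errors in the recurrence grow at most linearly. On that span, $p_j=\mathcal T_j(\tilde W)q+\mathcal O^*(\varepsilon)$.

Let $P_0$ be the polynomial of degree $\mathcal O(\sqrt{\bar\lambda}L)$ from the proof of Lemma 3.4. The polynomial $(1-P_0(\lambda))/\lambda$ is bounded by $2$ on $[1,2\bar\lambda]$, so its Chebyshev coefficients on this interval are bounded by $4$. The corresponding combination $z$ of the $p_j$ has residual at most $\Lambda^{-4}+\mathcal O^*(\varepsilon)$ outside the high components.

Finally, measure $u_i^T(W^{-1}q-z)$ to accuracy $\varepsilon$ for each high $i$, and add that multiple of $y_i$. This takes $\mathcal O(\ell L)$ measurements and makes $z$ acceptable when $C'$ is large. In total, $\ell k+t=\mathcal O(\ell\sqrt{\bar\lambda}L+\ell^2\beta L^2)$, as claimed. ∎

### 3.4 Results for Network Flows

**Proof of Theorem 2.5:** We have $A=[\,B\ \ {-I}\,]$, where the columns of the bidiagonal matrix $B$ are the arcs $(i-1,i)$. For a vector $f\in[0,2]^m$ to be chosen, let

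$$b=Bf,\qquad c=(0,e),\qquad x^0=(2e,e),\qquad s^0=(e/2,e),\qquad y^0=0.$$

The triple $\bar x=(f,0)$, $\bar s=c$, $\bar y=0$ is optimal, so the start is admissible. Here $\mu_0=1$ and $d=(2e,e)$. The maximum weight basis is $B$, and $W=I+\frac14B^{-1}B^{-T}$.

The matrix $BB^T$ is tridiagonal, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Its eigenvalues are $4\sin^2\chi_j$, where $\chi_j=(2j-1)\pi/(4m+2)$. Those of $W$ are therefore

$$1+\frac1{16\sin^2\chi_j}\le\frac{2m^2}{j^2},\qquad j=1,\dots,m.\tag{13}$$

(a) In (4), take $N=\lfloor m/20\rfloor$, $\omega=1/N$ and $\kappa=17(1+\omega^2)/16$. Define $\chi',\chi\in[0,\pi/2]$ as functions of $\psi$ by

$$\cos\chi'=\frac{\cos\psi}{\sqrt{1+\omega^2}},\qquad \tan\chi'=\sqrt{17}\tan\chi.$$

Substitution shows that $\lambda(\psi)=1+1/(16\sin^2\chi)$.

We have $d\chi/d\chi'\ge1/\sqrt{17}$ everywhere. On the right half of each $\mathcal C_i$, we also have $d\chi'/d\psi=\sin\psi/\sqrt{\omega^2+\sin^2\psi}\ge1/\sqrt5$. So each $\mathcal C_i$ corresponds to an interval of values of $\chi$ of length at least $\pi/(37N)>\pi/(2m+1)$. The interior of this interval contains some $\chi_j$. This gives orthonormal eigenvectors $u_1,\dots,u_N$ with eigenvalues in $\lambda(\mathcal C_1),\dots,\lambda(\mathcal C_N)$.

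The vector $\hat q$ equals $f/2$ plus a vector independent of $f$. Draw $f$ uniformly from $[0,2]^m$. Every hyperplane section of the unit cube has volume at most $\sqrt2$ [2], so $u_i^T\hat q$ has density at most $\sqrt2$. Hence

$$\mathbb E\log|u_i^T\hat q|\ge-\int_0^\infty2\sqrt2\exp(-\xi)\,d\xi>-3.$$

We can therefore fix $f$ so that the geometric mean of the $|u_i^Tq|$ is at least $4\exp(-3)\sqrt n\ge N^{1/3}$.

By total unimodularity, $\varphi_A\le\sqrt{mn}$. So (2) gives $2^\beta\ge\max\{8N,\|q\|\}$ for large $C_2$. Proposition 2.2 with $\ell=1$ proves (a).

(b) For $0<h\le m$, let $\bar\lambda=2m^2/h^2$. By (13), fewer than $h$ eigenvalues exceed $\bar\lambda$, and

$$H(\bar\lambda)\le\int_0^h\log(8h^2/\xi^2)\,d\xi\le5h.$$

Theorem 2.4(a) with $h=\beta/125$ gives $\mathcal O(m\log n/\beta+\beta)$ iterations. The first term dominates because $\beta\le\sqrt m$.

(c) Multiply the Chebyshev polynomial of $[1,\bar\lambda]$ by one linear factor for each eigenvalue above $\bar\lambda$, as in [1]. By the optimality of exact CG and (2), $\mathcal O(h+(m/h)\log n)$ iterations suffice. Take $h=\sqrt{m\log n}$. ∎

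## 4 Concluding Remarks

In the model of Section 2.2 with logarithmic word length, the linear dependence on $\varphi_A$ in [6] is necessary, and plain CG is optimal up to a constant factor. Reorthogonalization and deflation can save products, but in the worst case they cannot reduce the order of the total number of products and inner products.

The lower bounds have several restrictions.

- The errors are Gaussian. We do not prove the bounds for deterministic rounding to nearest.
- The solver starts each system afresh, as in [6]. Vectors recycled from earlier outer iterations are not covered.
- The solver acts on vectors only through linear combinations and products with $W$. Both families of instances are easy for sparse direct methods, and other preconditioners, such as that of [12], fall outside the theorems.
- Theorem 2.3 uses zero columns to keep the spectrum stable throughout the run. Theorem 2.5 needs no such padding, but treats only the first outer iteration.

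It would be interesting to decide whether the bound of Theorem 2.3 persists over a whole run when vectors may be recycled.
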